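# Quadratic Encoders for Basis Invariant Targets: A Nonlinear Gleason Theorem for SignNet

Claude

*Autonomous unpublished manuscript*

## Abstract

SignNet compresses each eigenvector with a neural encoder, whereas spectral convolutions use only quadratic functions of each eigenvector. We ask how much width the neural encoder saves when the target does not depend on the basis of an eigenspace. On a simple eigenvalue the saving is unbounded. On an eigenspace of dimension $d\ge2$ it is polynomial: every analytic basis invariant target that SignNets of width $m$ approximate arbitrarily well is computed exactly with a quadratic encoder of width $7d^4m^{d/(d-1)}$, whatever the number of nodes. The exponent $d/(d-1)$ is optimal for every $d$, and analyticity cannot be weakened to smoothness. We deduce that such a target depends on only polynomially many linear measurements of the eigenspace projector. For permutation equivariant targets on sufficiently many nodes, any fixed number of channels per node is no more expressive than three.

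## 1 Introduction

Eigenvectors are defined only up to sign, and those of a repeated eigenvalue only up to an orthogonal change of basis. Lim et al. (2023) give one architecture for each symmetry. SignNet encodes every eigenvector separately and passes the codes to a readout. BasisNet processes the $n\times n$ projector of every eigenspace. SignNet is much cheaper, and it is the model they use on molecules, although 64% of the ZINC graphs have a repeated eigenvalue. On such inputs SignNet has to compute a function of a subspace from short descriptions of the vectors in an arbitrary basis.

Lim et al. show that SignNet can do this for spectral convolutions and heat kernel encodings. In both constructions the encoder is linear in $vv^\top$. They also show that an encoder of width $2n-2$ is universal, but at that scale a quadratic encoder is universal too. Neither result says what a general encoder contributes when its width is much smaller than $n$.

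In this work we ask: **if a narrow SignNet can express a basis invariant target, could its encoder have been quadratic?** We prove that it could, and we determine the exponent of the increase in width. We then bound what narrow SignNets can extract from a repeated eigenvalue, which separates them from BasisNet.

## 2 Neural and Quadratic Encoders

Let $\mathrm{St}=\mathrm{St}(d,n)$ be the manifold of orthonormal frames $V=(v_1,\dots,v_d)$ in $\mathbb R^n$. We write $E$ for the span of a frame and $P=VV^\top$ for its projector. All other inputs to the model are held fixed.

**Targets.** A *target* is a real analytic map $f:\mathrm{St}\to\mathbb R^{d_{\rm out}}$ with $f(VO)=f(V)$ for all $O\in O(d)$. Examples are polynomials in $P$ and BasisNets with analytic activations.

**Width.** A *SignNet of width $m$* is a map
$$V\mapsto\rho\big(\phi_1(v_1),\dots,\phi_d(v_d)\big),$$
where the encoders $\phi_i:\mathbb S^{n-1}\to\mathbb R^m$ are continuous and even, and the readout $\rho$ is continuous. This includes sum pooling and places no limit on the networks inside $\phi_i$ and $\rho$. A target is *$m$-approximable*, for $m\ge1$, if it is a uniform limit of SignNets of width $m$. An encoder is *quadratic* if each of its coordinates has the form $v^\top Av$.

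### 2.1 Warmup: Summation as the Readout

Let $d\ge2$ and $n\ge3$, and suppose that $\sum_i\phi(v_i)$ is basis invariant. Then $\phi(u)+\phi(v)$ is unchanged when an orthonormal pair is rotated in its plane. Hence $\phi$ has the same sum over every orthonormal basis of $\mathbb R^n$. Gleason (1957) proved that a continuous function with this property is a quadratic form. For this readout, a neural encoder saves nothing.

### 2.2 Arbitrary Readouts

With a general readout, basis invariance no longer forces the encoder to be quadratic. Our main result is that a quadratic replacement exists.

**Theorem 1.** *Let $d\ge2$. Every $m$-approximable target can be written exactly as*
$$f(V)=\rho\big(Q(v_1),\dots,Q(v_d)\big),$$
*where $\rho$ is continuous and $Q$ is a quadratic encoder of width at most $7d^4m^{d/(d-1)}$.*

The bound depends on neither $n$ nor $d_{\rm out}$. The proof, in Appendix B, first extracts a local analytic encoder from the approximating networks. Rotating two eigenvectors into each other then expresses first derivatives of the encoder at one of them through second derivatives at the other. We show that the second derivatives at $O_d(m^{1/(d-1)})$ fixed points suffice, and each point contributes $O_d(m)$ quadratic forms.

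### 2.3 The Exponent and the Hypotheses are Sharp

**Theorem 2.** *Let $d\ge1$, let $p\ge2$ be even, and let $n\ge d+1+\binom{p+d}{d}$. There is a target with values in $[-1,1]$ that is computed exactly by a SignNet of width at most*
$$2(d+1)\Big(\tbinom{p+d-1}{d-1}+1\Big),$$
*while every SignNet with quadratic encoders of width less than $\frac1{d+1}\binom{p+d}{d}$ has uniform error at least $1$.*

Thus quadratic encoders of that width do no better than the zero function. For fixed $d\ge2$ the two widths are $\Theta(p^{d-1})$ and $\Theta(p^d)$, which matches Theorem 1. For $d=1$ the first width is constant, so the saving is unbounded.

In the construction, each eigenvector stores a hyperplane and a polynomial. The target evaluates the polynomials on the line where the hyperplanes meet. A neural encoder needs to report only the restriction of its polynomial to its own hyperplane. Replacing polynomials by bump functions shows that analyticity is needed.

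**Proposition 1.** *For $n>d+1$ there is a $C^\infty$ basis invariant function with values in $[-1,1]$ that is computed by a SignNet of width $4d+1$, while quadratic encoders of width less than $(n-d-1)/(d+1)$ incur uniform error at least $1$.*

Both statements are proved in Appendix C.

## 3 Consequences for Graph Representation Learning

Throughout this section $d\ge2$ and $r=8d^4m^{d/(d-1)}$. The proofs are in Appendix D.

### 3.1 Few Linear Measurements of the Projector Suffice

The codes $Q(v_i)$ in Theorem 1 still depend on the basis. At a further polynomial cost, we can replace them by codes that do not.

**Theorem 3.** *Every $m$-approximable target has the form*
$$f(V)=h\big(\operatorname{tr}(B_1P),\dots,\operatorname{tr}(B_\ell P)\big)$$
*for a continuous $h$ and symmetric matrices $B_1,\dots,B_\ell$ with $\ell\le5d^2r^2$.*

Since $\operatorname{tr}(BP)=\sum_iv_i^\top Bv_i$, this is a sum-pooled SignNet that is basis invariant by construction.

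### 3.2 Narrow Equivariant SignNets Collapse to Three Channels

Consider a positional encoding with $m$ channels per node and eigenvector, in which $\rho$ acts on each node separately. The encoder may be any DeepSets or Transformer. The output at a given node is then a SignNet of width $m$.

**Theorem 4.** *Let $n\ge2dr^2$, and let $f:\mathrm{St}\to\mathbb R^n$ be a permutation equivariant target each of whose coordinates is $m$-approximable. Then for some continuous $h$ and every node $a$,*
$$f(V)_a=h\big(P_{aa},\ (P\mathbf 1)_a,\ \mathbf 1^\top P\mathbf 1\big).$$
*Conversely, three channels compute every function of this form.*

These quantities are the squared graph angle, the projection of the constant signal, and $n$ times the squared main angle (Cvetković et al., 1997). So all widths from $3$ to $c_d\,n^{(d-1)/(2d)}$ express the same equivariant targets, for a constant $c_d>0$. In particular they cannot express $\sum_bP_{ab}^3$, which BasisNet obtains from an entrywise cube and a row sum. There is no such collapse for $d=1$, where one channel computes $\sum_bv_b^4$.

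## 4 Related Work

**Expressive power of spectral networks.** Zhang et al. (2024) and Gai et al. (2025) describe which graphs spectral invariant networks distinguish. Ma et al. (2024) and Hordan et al. (2025; 2026) prove incompleteness results, including on graphs with simple spectrum. Y. Huang et al. (2024) obtain stability from features that are linear in the projectors. These works do not compare encoders of limited width. Width bounds are known for networks on sets (Wagstaff et al., 2022), and our use of the Borsuk–Ulam theorem follows that line.

**Gleason-type theorems.** The closest results are Gleason's theorem and its local version by Montina and Wolf (2022), which treat the additive readout. Montina and Wolf also argue by differentiating the identity that a plane rotation produces. To our knowledge, no earlier result handles an arbitrary readout. Theorem 2 shows that the additive conclusion, with no increase in width, is false there.

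**Communication and sketching.** A SignNet is a protocol with simultaneous real-valued messages. Rank bounds for such messages go back to Abelson (1980). Theorem 3 is similar in spirit to the reduction of turnstile streaming algorithms to linear sketches (Li et al., 2014).

**Tools.** Lemma 4 is the standard argument for bracket-generating distributions. Lemma 5 is modelled on rigidity statements in CR geometry (X. Huang, 1999; Ebenfelt et al., 2004). The grid count in Lemma 6 produces the exponent of the Loomis–Whitney inequality. We prove all three lemmas in the form we need.

## 5 Conclusion and Discussion

For analytic basis invariant targets on a $d$-dimensional eigenspace, $m$ neural channels are worth $\Theta_d(m^{d/(d-1)})$ quadratic channels in the worst case.

Our upper bounds concern arbitrarily accurate approximation over all subspaces. They do not address a fixed tolerance or a finite set of graphs, and they do not bound the size of the readout. Theorem 4 does not cover encoders that also read the adjacency matrix, or readouts that mix nodes. We do not know the optimal exponents in Theorems 3 and 4.

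## A Definitions and Notation

We say that $\Phi$ *determines* $f$ if $\Phi(V)=\Phi(V')$ implies $f(V)=f(V')$. For continuous maps on $\mathrm{St}$, this gives $f=\rho\circ\Phi$ with $\rho$ continuous, by compactness and the Tietze theorem.

Let $\mathrm{sq}:\mathbb R^s\to\mathbb R^{2s-1}$ send the coefficients of a univariate polynomial to those of its square. This map is quadratic, and $\mathrm{sq}(x)=\mathrm{sq}(x')$ if and only if $x=\pm x'$.

We write $\Pi_M$ for the orthogonal projection onto $M$. For a space $\mathcal A$ of matrices, $\mathcal AX$ is the span of all $Ax$ with $A\in\mathcal A$ and $x\in X$.

By basis invariance, each coordinate $f_o$ of a target has a gradient $G^o_E:E\to E^\perp$. This linear map depends only on $E$ and satisfies
$$df_o(T)=\sum_i\langle G^o_Ev_i,t_i\rangle$$
for every tangent vector $T=(t_1,\dots,t_d)$ at $V$. Lemmas 4–8 are general and are proved in Appendix E.

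## B Proof of Theorem 1

Put $k=dm$ and $K=k^{d/(d-1)}$, so that $K\le2d\,m^{d/(d-1)}$. If $n\le(d+3)K$, the encoder $\mathrm{sq}(v)$ already meets the bound. We therefore assume that
$$n>(d+3)K\tag{1}$$
and that $f$ is not constant.

### B.1 Local Analytic Encoders

For a submersion $\psi$ on an open subset of the sphere, let $N(u)\subseteq u^\perp$ be the span of the gradients of its coordinates.

**Lemma 1.** *There are a nonempty open set $\Omega\subseteq\mathrm{St}$, analytic submersions $\psi_i$ with at most $k$ coordinates each, and an analytic map $\varrho$, such that on $\Omega$*
$$f(V)=\varrho\big(\psi_1(v_1),\dots,\psi_d(v_d)\big)\qquad\text{and}\qquad N_i(v_i)\cap E=0\ \text{ for all } i.$$

*Proof.* A *configuration of size $s$* consists of a unit vector $u$, output indices $o_1,\dots,o_s$, and $(d-1)$-frames $W^1,\dots,W^s$ orthogonal to $u$. Let $W$ be the span of all these frames. Call the configuration *independent* if
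$$u'\mapsto\big(f_{o_a}(u',W^a)\big)_{a\le s},\qquad u'\in\mathbb S^{n-1}\cap W^\perp,\tag{2}$$
is a submersion at $u$. Equivalently, the $s$ gradients are linearly independent modulo $W$. Deleting frames preserves independence.

*Independent configurations have size at most $m$.* Suppose one has size $m+1$. Choose a continuous section $\sigma$ of (2) over a closed ball of some radius $\delta>0$. Given any SignNet of width $m$, the Borsuk–Ulam theorem provides antipodal boundary points $z,z'$ with $\phi_1(\sigma(z))=\phi_1(\sigma(z'))$. They differ by at least $2\delta/\sqrt{m+1}$ in some coordinate $a$. The network has the same output on $(\sigma(z),W^a)$ and $(\sigma(z'),W^a)$, so its error is at least $\delta/\sqrt{m+1}$. This contradicts approximability.

*Construction of one encoder.* Take an independent configuration of the largest possible size $s$, based at $u^0$. For small $y\in W$, Gram–Schmidt gives rotations $O_y$ of $W\oplus\mathbb Ru^0$, analytic in $y$, with $O_0=I$ and $O_yu^0$ parallel to $u^0+y$. Near $u^0$ define
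$$y(u)=\frac{\Pi_Wu}{\langle u,u^0\rangle},\qquad\psi(u)=\Big(y(u),\ \big(f_{o_a}(u,O_{y(u)}W^a)\big)_{a\le s}\Big).$$
A level set of $y$ is an open part of the unit sphere of $(O_yW)^\perp$. On it, the remaining coordinates are the map (2) for the frames $O_yW^a$, whose configuration stays independent near $u^0$. So $\psi$ is a submersion with at most $ds\le k$ coordinates, and $N(u)$ is spanned by $O_yW$ and the $s$ gradients.

Let $(u,W')$ be a frame with span $E$ such that $N(u)\cap E=0$. The $s$ gradients remain independent modulo $O_yW+\operatorname{span}W'$. Appending $W'$ cannot give an independent configuration, so
$$G^o_Eu\in N(u)+E\quad\text{for every }o.\tag{3}$$

*Construction of all encoders.* When the whole configuration is rotated by $O\in SO(n)$, independence is the nonvanishing of an analytic function of $O$. The possible base points $u^0$ therefore contain a dense open set. Choose a frame whose columns lie in this set, and construct $\psi_i$ near its $i$th column. The condition $N_i(v_i)\cap E=0$ is open. It is also dense, since by (1) it can be achieved by perturbing the other columns. So it holds for all $i$ on some nonempty open set $\Omega$.

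This condition says that $d\psi_i$ is surjective on $E^\perp$. Hence $\Psi(V)=(\psi_i(v_i))_i$ is a submersion on $\Omega$. We apply Lemma 4 to its fibers. Hypothesis (i) follows from (3). For (ii), take $t\neq0$ orthogonal to $E+\sum_iN_i(v_i)$, which is possible since $n>d(k+1)$. Thus $f$ is locally constant on the fibers, and after shrinking $\Omega$ it factors analytically through $\Psi$. ∎

### B.2 The Rotation Identity

For $i\ne j$, the map $V\mapsto\big((v_i,v_j),(\psi_l(v_l))_{l\ne i,j}\big)$ is also a submersion on $\Omega$, where the pair is viewed in $\mathrm{St}(2,n)$. Hence we can choose small neighborhoods $U_i$ of the columns of a frame in $\Omega$, and then small balls $Z_i\subseteq\psi_i(U_i)$, with the following properties.

- The *leaves* $L_i(\zeta)=U_i\cap\psi_i^{-1}(\zeta)$ are connected.
- Frames in $\prod_iU_i$ lie in $\Omega$, and every $z\in Z=\prod_iZ_i$ is the image under $\Psi$ of such a frame.
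- For $z\in Z$, every orthogonal pair in $L_i(z_i)\times L_j(z_j)$ extends to a frame $V\in\Omega$ with $\Psi(V)=z$.

Extend each $\psi_i$ to be homogeneous of degree zero, and write
$$\xi_i^o(z)=\frac{\partial\varrho_o}{\partial z_i}(z),\qquad\beta_{i,\xi}=\nabla\langle\xi,\psi_i\rangle .$$

**Lemma 2.** *Fix $z\in Z$, an output $o$, and $i\ne j$. Put $\alpha=\beta_{i,\xi_i^o(z)}$ and $\beta=\beta_{j,\xi_j^o(z)}$. There are analytic functions $a$ on $L_i(z_i)$ and $b$ on $L_j(z_j)$ such that*
$$\langle\alpha(u)-a(u)u,\ v\rangle=\langle u,\ \beta(v)-b(v)v\rangle\tag{4}$$
*for all $u\in L_i(z_i)$ and $v\in L_j(z_j)$, orthogonal or not.*

*Proof.* Extend an orthogonal pair to a frame with image $z$, and rotate the pair in its plane. The derivative of $f_o$ is zero, so $\langle\alpha(u),v\rangle=\langle u,\beta(v)\rangle$. Now apply Lemma 5. Its transversality hypothesis follows from $N_l(v_l)\cap E=0$, and $n>4k+2$ by (1). ∎

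### B.3 Quadratic Forms from One Leaf

**Lemma 3.** *Fix $j$ and $\zeta\in Z_j$. There are a space $\mathcal A_\zeta$ of symmetric matrices and a subspace $M_\zeta\subseteq\mathbb R^n$, of dimensions at most $k$ and $2k+1$, such that*
$$\beta_{i,\xi^o_i(z)}(u)\in\mathcal A_\zeta u+\mathbb Ru+M_\zeta$$
*for all $o$, all $i\ne j$, all $z\in Z$ with $z_j=\zeta$, and all $u\in L_i(z_i)$.*

*Proof.* Fix a point $v_*$ of $L=L_j(\zeta)$, with tangent space $T$. Let $H_\xi$ be the Hessian of $\langle\xi,\psi_j\rangle$ at $v_*$, and let $\mathcal A_\zeta$ be the space of all $H_\xi$. Differentiating (4) at $v_*$ along $t\in T$ gives, with $\xi=\xi_j^o(z)$,
$$\langle\alpha(u)-a(u)u,\ t\rangle=\big\langle H_\xi u-b(v_*)u-\langle u,v_*\rangle\nabla b(v_*),\ t\big\rangle .$$
Thus $\alpha(u)\in\mathcal A_\zeta u+\mathbb Ru+T^\perp+\mathbb R\nabla b(v_*)$. Since $\dim T^\perp\le k+1$, it remains to show that all the vectors $\nabla b(v_*)$ arising in this way lie in one space of dimension at most $k$.

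Apply Lemma 6 to the maps $\xi_j^o$, with $z_j=\zeta$ fixed. We obtain sets $C_l\subseteq Z_l$ for $l\ne j$, each of size at most $k^{1/(d-1)}$. We also obtain a basis $\xi^1,\dots,\xi^q$ of the span of all values, with $q\le k$, such that each $\xi^e$ is attained at a point with $z_l\in C_l$ for some $l$. Let $b^e$ be the function on $L$ that Lemma 2 gives at that point for the pair $(l,j)$.

The linear span of a leaf has codimension at most $k$. So the intersection $S$ of the spans of the leaves $L_l(\zeta')$, over $l\ne j$ and $\zeta'\in C_l$, has codimension at most $(d-1)K$. Call a function on $L$ *linear* if it is the restriction of a linear functional. By (4), the function
$$v\mapsto\langle u,\ \beta_{j,\xi^e}(v)-b^e(v)v\rangle$$
is linear for every $u\in S$ and every $e$.

Now take any $z,o,i$ as in the statement, with its function $b$. Write $\xi^o_j(z)=\sum_e\kappa_e\xi^e$ and put $\tilde b=b-\sum_e\kappa_eb^e$. Subtracting shows that $\tilde b(v)\langle u,v\rangle$ is linear for every $u$ in
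$$S'=S\cap\operatorname{span}L_i(z_i)\cap T .$$
For such $u$, the function $(\tilde b(v)-\tilde b(v_*))\langle u,v\rangle$ is linear and vanishes to second order at $v_*$. Functions with these two properties form a space of dimension at most $k$.

If $\tilde b$ were not constant, the map from $u\in S'$ to this function would be injective, because a product of nonzero analytic germs is nonzero. But (1) gives $\dim S'\ge n-(d-1)K-2k-1>k$. Hence $\tilde b$ is constant, and $\nabla b(v_*)$ lies in the span of the $\nabla b^e(v_*)$. ∎

### B.4 Completing the Proof

For each $i$, choose $z_i^*\in Z_i$ to maximize the dimension of $\operatorname{span}\{\xi_i^o(z):z\in Z,\ z_i=z_i^*,\ \text{all }o\}$. Apply Lemma 6 in the other $d-1$ variables, and call the resulting points *anchors*. There are at most $(d-1)k^{1/(d-1)}$ of them, and the span has a basis of values at points with some coordinate equal to an anchor. By maximality, the same choices of $o$ and $(z_l)_{l\ne i}$ give a basis for every $z_i$ in a neighborhood $Z_i'$ of $z_i^*$.

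Let $\mathcal A$ and $M$ be the sums of the spaces in Lemma 3 over the anchors of all $i$. With $r_0=d(d-1)K$ we have $\dim\mathcal A\le r_0$ and $\dim M\le\frac52r_0$. On the product of the sets $U_i\cap\psi_i^{-1}(Z_i')$, linearity in $\xi$ gives
$$\nabla_{u_i}\,\varrho_o\big(\psi_1(u_1),\dots,\psi_d(u_d)\big)\in\mathcal Au_i+\mathbb Ru_i+M.\tag{5}$$

This product contains a frame. Perturb the frame so that $\eta(u)=\big((u^\top Au)_{A\in\mathcal A},\Pi_Mu\big)$ has constant rank on the sphere near each column. Then shrink the neighborhoods so that the fibers of $\eta$ are connected. By (5), the function $\varrho(\psi_1,\dots,\psi_d)$ is constant on products of these fibers. So $(\eta(v_i))_i$ determines $f$ on an open set of frames.

By Lemma 7, the same holds on all of $\mathrm{St}$ once $M$ is replaced by a space $M'$ of dimension at most $\frac52r_0+(d+1)(r_0+1)\le(d+4)r_0$. Let $Q(v)$ consist of $\mathrm{sq}(\Pi_{M'}v)$, computed in coordinates on $M'$, and the numbers $v^\top Av$ for $A$ in a basis of $\mathcal A$.

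Suppose $Q(v_i)=Q(v_i')$ for all $i$. After changing the signs of some $v_i'$, which does not change $f$, we have $\Pi_{M'}V=\Pi_{M'}V'$. Hence $f(V)=f(V')$. The width of $Q$ is at most
$$(2d+9)r_0\le2d^2(d-1)(2d+9)\,m^{d/(d-1)}\le7d^4m^{d/(d-1)}.\qquad∎$$

## C Proofs of Theorem 2 and Proposition 1

**The target.** Let $X=\mathbb R^{d+1}$ have basis $e_0,\dots,e_d$. Let $Y$ be a finite-dimensional space of even smooth functions on $X$ in which no nonzero element vanishes on the whole unit sphere. Identify $X$ and $Y$ with orthogonal subspaces of $\mathbb R^n$, and let $x_i\in X$ and $y_i\in Y$ be the components of $v_i$. Define
$$g(V)=\sum_i\langle x_i,e_0\rangle\,y_i(\nu),\qquad\nu=x_1\times\dots\times x_d,$$
where $\times$ is the generalized cross product. We have $g(V)=(\Pi_YPe_0)(\nu)$, and a change of basis changes $\nu$ by at most a sign. So $g$ is basis invariant.

For a unit $y\in Y$ and an orthonormal frame $(w_1,\dots,w_d)$ in $X$, put
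$$V_\theta=(\cos\theta\,w_1+\sin\theta\,y,\ w_2,\dots,w_d).$$
Then
$$g(V_\theta)=\cos\theta\sin\theta\,\langle w_1,e_0\rangle\;y(\cos\theta\;w_1\times\dots\times w_d).$$
This is odd in $\theta$, and it is nonzero for a suitable frame and small $\theta\ne0$. Its maximum over $\theta$ and the frame is therefore a positive continuous function of $y$, bounded below by some $\gamma>0$. Set $f=\sin(\pi g/(2\gamma))$.

**Quadratic encoders fail.** Suppose $\phi_1$ is given by symmetric matrices $A_1,\dots,A_q$ with $(d+1)q<\dim Y$. Choose a unit $y\in Y$ orthogonal to every $A_jX$. The network then has the same output on $V_\theta$ and $V_{-\theta}$. By the intermediate value theorem we can arrange $g(V_\theta)=\gamma$. Then $f(V_{\pm\theta})=\pm1$, so the error is at least $1$.

**Neural encoders succeed.** Let $\eta$ be an odd continuous map into $\mathbb R^s$ such that $\eta(v)$ determines $x$ and, when $x\ne0$, the restriction of $y$ to $x^\perp$. Since $\nu\perp x_i$, the values $\eta(v_i)$ determine $g$. By sign invariance, so do the values of the even encoder $\mathrm{sq}\circ\eta$, which has width $2s-1$.

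*Proof of Theorem 2.* Let $Y$ be the space of homogeneous polynomials of degree $p$, of dimension $\binom{p+d}d$. Then $f$ is analytic. For $0\le j\le d$, let $R_j(x)$ be the matrix with columns $\langle x,e_j\rangle e_l-\langle x,e_l\rangle e_j$ for $l\ne j$. Its image is $x^\perp$ whenever $\langle x,e_j\rangle\ne0$.

Let $\eta(v)$ consist of $x$ and the coefficients of the $d+1$ polynomials $y\circ R_j(x)$. This map is odd because $p$ is even, and $s=(d+1)\big(1+\binom{p+d-1}{d-1}\big)$. ∎

*Proof of Proposition 1.* Choose unit vectors $\nu_1,\dots,\nu_{n-d-1}$ in linearly general position in $X$. For small $\epsilon>0$ and every $x$, at most $d$ of the numbers
$$\kappa_l(x)=\max\big(0,\ \epsilon\|x\|-|\langle x,\nu_l\rangle|\big)$$
are nonzero. Let $Y$ be spanned by even bump functions $\chi_l$ with $\chi_l(\nu_l)=1$ and with disjoint supports inside the open $\epsilon$-balls around $\pm\nu_l$. For $y=\sum_lc_l\chi_l$, put
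$$\eta(v)=\Big(x,\ \sum_l\kappa_l(x)\,c_l\,(1,l,\dots,l^{d-1})\Big).$$
Solving a Vandermonde system recovers $c_l$ whenever $\kappa_l(x)\ne0$. For $x\ne0$, the other $\chi_l$ vanish on $x^\perp$. Here $s=2d+1$. ∎

## D Proofs of Theorems 3 and 4

Let $\mathcal A$ be spanned by $I$ and the matrices of the encoder $Q$ in Theorem 1, so that $\dim\mathcal A\le r$. Let $M$ be the subspace given by Lemma 8. We treat one output coordinate at a time and omit its index.

For almost every $(u,u_2,\dots,u_d)\in(\mathbb R^n)^d$, with span $E$, we have
$$G_Eu\in\mathcal Au+E.\tag{6}$$
To see this, complete $u/\|u\|$ to a frame $(u/\|u\|,W)$ of $E$. Generically, $Q$ has constant rank near $u/\|u\|$ on the unit sphere of $W^\perp$. Its fiber there has tangent space $(\mathcal Au+E)^\perp$, and $f(\cdot,W)$ is constant on that fiber.

### D.1 Proof of Theorem 3

We claim that $(\operatorname{tr}AP)_{A\in\mathcal A}$ and $\Pi_{M'}V$ determine $f$, for some $M'$ of dimension at most $2dr^2$. If $n\le2dr^2$, take $M'=\mathbb R^n$. Assume now that $n$ is larger.

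Take a generic basis $u_1,\dots,u_d$ of a generic $E$, and put $u_0=\sum_iu_i$. By (6), there are $A_i\in\mathcal A$ with $G_Eu_i\equiv A_iu_i\pmod E$ for $0\le i\le d$. Since $G_E$ is linear, there are scalars $c_i$ with
$$\sum_{i\ge1}(A_i-A_0-c_iI)u_i=0.$$
Lemma 8, with $X$ spanned by the other basis vectors, puts each summand in $M$. Thus for almost every $E$ a single matrix $A_0\in\mathcal A$ satisfies
$$G_Eu\equiv A_0u\pmod{M+E}\quad\text{for all }u\in E.\tag{7}$$

Let $\Phi(V)=\big((\operatorname{tr}AP)_{A\in\mathcal A},\Pi_MV\big)$. Choose a nonempty open set on which both $\ker d\Phi$ and its subspace $\{T\in\ker d\Phi:V^\top T=0\}$ have constant dimension. By (7) and continuity, $df$ vanishes on the latter. This is hypothesis (i) of Lemma 4 for the fibers of $\Phi$, and any nonzero $t\perp M+\mathcal AE$ gives (ii). So $\Phi$ determines $f$ on an open set. Lemma 7 proves the claim, with $\dim M'\le dr^2+(d+1)(r+1)\le2dr^2$.

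The matrix $\Pi_{M'}P\Pi_{M'}$ determines $\Pi_{M'}V$ up to right multiplication by $O(d)$. By basis invariance, it can replace $\Pi_{M'}V$ in the claim. Differences of two such matrices have rank at most $2d$, so they lie in a semialgebraic cone of dimension at most $2d\dim M'$. A generic family of that many linear functionals has no common nonzero root in the cone. In total we use at most $r+4d^2r^2\le5d^2r^2$ measurements. ∎

### D.2 Proof of Theorem 4

Construct $\mathcal A$ and $M$ for the coordinate $f_1$, which is invariant under permutations that fix node $1$. Choose a set $S\subseteq\{2,\dots,n\}$ of size $d+2$ such that the standard basis vectors $e_a$, $a\in S$, are independent modulo $M$.

Take generic $u,u_2,\dots,u_d$. Put $E'=\operatorname{span}(u_2,\dots,u_d)$ and $\alpha=G_Eu$. By (6), $\alpha=Au+y$ with $A\in\mathcal A$ and $y\in E'$.

For distinct $a,b\in S$, let $e=e_a-e_b$, so that the transposition of $a$ and $b$ is $\tau x=x-\langle x,e\rangle e$. Invariance gives $G_{\tau E}\tau u=\tau\alpha$. Hence (6) also gives $\tau\alpha=A'\tau u+\tau y'$ with $A'\in\mathcal A$ and $y'\in E'$. Expanding,
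$$(A-A')u=y'-y+\langle\alpha-y',e\rangle e-\langle u,e\rangle A'e .$$
By Lemma 8 with $X=E'+\mathbb Re$, the image of $A-A'$ lies in $M$. Therefore $y'-y\in M+\mathcal Ae$. A generic $E'$ meets this space only in zero, because $n\ge dr^2+r+d$. So $y'=y$, and
$$Ae\equiv c_{ab}\,e\pmod M,\qquad c_{ab}=\frac{\langle\alpha-y,e\rangle}{\langle u,e\rangle}.$$

Adding these relations around a triangle in $S$ and using independence modulo $M$ shows that all $c_{ab}$ equal one number $c$. Thus $\alpha-y-cu$ is constant on $S$, and the minor of
$$[\alpha,\ u,\ u_2,\dots,u_d,\ \mathbf 1]$$
on the rows $S$ vanishes. By continuity and permutation invariance, it vanishes for every independent tuple and every $(d+2)$-subset of $\{2,\dots,n\}$. With $M_0=\operatorname{span}(e_1,\mathbf 1)$, we conclude that $G_Eu\in E+M_0$ whenever $E\cap M_0=0$.

Apply Lemma 4 to the orbit of such a frame under $SO(M_0^\perp)$, with any nonzero $t\perp M_0+E$. It shows that $f_1$ is constant on the orbit, and by continuity on every orbit. Since $n-2>d$, frames with the same $\Pi_{M_0}V$ lie in the same orbit. By basis invariance, $f_1$ is therefore determined by $\Pi_{M_0}P\Pi_{M_0}$, that is, by $P_{11}$, $(P\mathbf 1)_1$ and $\mathbf 1^\top P\mathbf 1$. Equivariance gives the other nodes.

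For the converse, give node $a$ the channels $\langle v,e_a\rangle^2$, $\langle v,e_a\rangle\langle v,\mathbf 1\rangle$ and $\langle v,\mathbf 1\rangle^2$, and sum over the frame. ∎

## E Useful Lemmas

The first lemma lets us test constancy using only motions orthogonal to the eigenspace. Write $t^{(i)}$ for the matrix with $t$ in column $i$ and zeros elsewhere.

**Lemma 4.** *Let $f$ be a smooth function on a submanifold $F\subseteq\mathrm{St}$. Suppose that at every $V\in F$:*

*(i) $df(T)=0$ for all $T$ tangent to $F$ with $V^\top T=0$;*

*(ii) there is a nonzero $t\perp E$ such that every $t^{(i)}$ is tangent to $F$.*

*Then $f$ is locally constant on $F$.*

*Proof.* The forms $\theta_{ij}=\langle v_i,dv_j\rangle$, $i<j$, give the entries of the skew matrix $V^\top T$. Their restrictions to $F$ have locally constant rank on a dense open set. There, (i) gives locally $df=\sum\lambda_{ij}\theta_{ij}$ with smooth coefficients. Take the exterior derivative and evaluate it on $(t^{(i)},t^{(j)})$. All the forms $\theta$ vanish on these two vectors, so we obtain $\lambda_{ij}\|t\|^2=0$. Hence $df=0$ on a dense set. ∎

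The next lemma extends an identity from orthogonal pairs to all pairs.

**Lemma 5.** *Let $L,L'\subseteq\mathbb S^{n-1}$ be connected analytic submanifolds of codimension at most $k$, where $n>4k+2$. Suppose that $L\times L'$ contains an orthogonal pair, and that $v\not\perp T_uL$ and $u\not\perp T_vL'$ at every such pair $(u,v)$. Let $\alpha:L\to\mathbb R^n$ and $\beta:L'\to\mathbb R^n$ be analytic, with $\langle\alpha(u),v\rangle=\langle u,\beta(v)\rangle$ on orthogonal pairs. Then (4) holds on $L\times L'$ for some analytic $a$ and $b$.*

*Proof.* Zero is a regular value of $\langle u,v\rangle$ on $L\times L'$. So
$$\langle\alpha(u),v\rangle-\langle u,\beta(v)\rangle=c(u,v)\langle u,v\rangle\tag{8}$$
with $c$ analytic. Fix an orthogonal pair $(u_0,v_0)$, and put $a(u)=c(u,v_0)$ and $b(v)=c(u_0,v_0)-c(u_0,v)$. After replacing $\alpha$ by $\alpha-au$ and $\beta$ by $\beta-bv$, we have $c(u,v_0)=c(u_0,v)=0$. We suppose that $c\ne0$ and compare the ranks of Taylor coefficients on the two sides of (8).

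*Coordinates.* Near $(u_0,v_0)$, divide $u$ and $\alpha$ by $\langle u,u_0\rangle$, and divide $v$ and $\beta$ by $\langle v,v_0\rangle$. This preserves (8). Let $T$ and $T'$ be the tangent spaces at $u_0$ and $v_0$. By transversality, we can choose complements of $T$ in $u_0^\perp$ and of $T'$ in $v_0^\perp$ that are orthogonal to both $u_0$ and $v_0$. Then
$$u=u_0+x+\pi(x),\qquad v=v_0+y+\pi'(y),\qquad x\in T,\ y\in T'.$$
Here $\pi$ and $\pi'$ vanish to second order and take values in those complements, which have dimension at most $k$.

*The left side has small rank.* Let subscripts denote Taylor coefficients. For multi-indices with $|\mu|,|\mu'|\ge2$, the coefficient of $x^\mu y^{\mu'}$ on the left of (8) is $\langle\alpha_\mu,\pi'_{\mu'}\rangle-\langle\pi_\mu,\beta_{\mu'}\rangle$. The matrix of these coefficients has rank at most $2k$.

*The right side has large rank.* Let $J=\dim(T\cap T')\ge n-2k-2>2k$. Choose orthonormal coordinates on $T$ and $T'$ that begin with a common basis of $T\cap T'$. For $l\le J$, give $x_l$ and $y_l$ weights in $(2/3,4/3)$ that sum to $2$. Give all other variables weights above $2$. Choose the weights of the $x$ variables to be linearly independent over $\mathbb Q$, and likewise for the $y$ variables.

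The linear terms of $\langle u,v\rangle$ involve only variables with index above $J$. So its part of lowest weight is $\sum_{l\le J}x_ly_l$. The part of lowest weight of $c\,\langle u,v\rangle$, say of weight $\omega$, is the product of this sum with the lowest part of $c$. Its Newton polytope contains a translate of a $(J-1)$-simplex. It therefore contains $J$ distinct monomials $x^{\mu_e}y^{\mu'_e}$, $e\le J$. Every monomial of $c$ involves both $x$ and $y$, so $|\mu_e|,|\mu'_e|\ge2$.

Consider the $J\times J$ matrix whose $(e,e')$ entry is the coefficient of $x^{\mu_e}y^{\mu'_{e'}}$ in $c\,\langle u,v\rangle$. In each term of its determinant, the weights of these monomials sum to $J\omega$. Nonzero entries have weight at least $\omega$, and by rational independence only diagonal entries have weight exactly $\omega$. So the determinant is the product of the diagonal entries, which is nonzero. The rank is at least $J>2k$, a contradiction. ∎

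The following lemma is the source of the exponent.

**Lemma 6.** *Let $Z_1,\dots,Z_h$ be open balls, and consider a finite family of analytic maps $\prod_lZ_l\to\mathbb R^k$. There are sets $C_l\subseteq Z_l$ of size at most $k^{1/h}$ such that all values of the maps lie in the span of their values on $\{z:z_l\in C_l\text{ for some }l\}$.*

*Proof.* Let $t=\lfloor k^{1/h}\rfloor$. Among product grids with $t+1$ points on each axis, choose one on which the values span a space of the largest dimension. The grid has more than $k$ nodes, so some node $z^0$ can be omitted without changing the span. Let $C_l$ consist of the $t$ points on axis $l$ other than $z_l^0$.

Move $z^0$ to any nearby point $z$, keeping the sets $C_l$ fixed. The values at the other nodes of the new grid still span a space of the largest dimension, so their span contains the values at $z$. Each of those nodes has a coordinate in some $C_l$. The conclusion therefore holds near $z^0$, and everywhere by analyticity. ∎

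Next we pass from a local representation to a global one.

**Lemma 7.** *Let $n>d$, let $f$ be analytic on $\mathrm{St}$, and let $\mathcal A$ be a space of symmetric matrices. Let $\mathcal Q$ be a family of functions $V\mapsto\sum_iv_i^\top A_iv_i$ with $A_i\in\mathcal A$. Suppose that $\mathcal Q(V)$ and $\Pi_MV$ determine $f$ on a nonempty open set. Then $\mathcal Q(V)$ and $\Pi_{M'}V$ determine $f$ everywhere, for some $M'$ with*
$$\dim M'\le\dim M+(d+1)(\dim\mathcal A+1).$$

*Proof.* Let $X$ be a $(d+1)$-dimensional space containing the columns of a frame $B^0$ from the open set. Put $M'=M+X+\mathcal AX$. Suppose $V$ and $V'$ agree under $\mathcal Q$ and $\Pi_{M'}$. Write $V=Y+W$ and $V'=Y+W'$, where $Y=\Pi_XV$. Then
$$\Gamma:=I-Y^\top Y=W^\top W=W'^\top W'.$$

For an orthonormal $d$-frame $B$ in $X$ and $|s|\le1$, define the frames
$$V_{s,B}=B(I-s^2\Gamma)^{1/2}+sW,\qquad V'_{s,B}=B(I-s^2\Gamma)^{1/2}+sW'.$$
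The columns of $W-W'$ are orthogonal to $M$ and to $\mathcal AX$. So these frames have the same projection onto $M$, and for $q\in\mathcal Q$,
$$q(V_{s,B})-q(V'_{s,B})=s^2\big(q(V)-q(V')\big)=0.$$

Thus $f(V_{s,B})=f(V'_{s,B})$ near $(0,B^0)$. Both sides are analytic on the connected manifold $(-1,1)\times\mathrm{St}(d,d+1)$, so they agree there, and by continuity at $s=1$. Polar decomposition gives a frame $B$ with $Y=B(Y^\top Y)^{1/2}$. For this $B$ and $s=1$, the two frames are $V$ and $V'$. ∎

The last lemma confines the dependencies among the spaces $\mathcal Au$ to one small subspace.

**Lemma 8.** *Let $\mathcal A$ be a space of $n\times n$ matrices of dimension at most $r$. There is a subspace $M$ of dimension at most $dr^2$ such that, for every subspace $X$ of dimension at most $d$ and almost every $u$, each $A\in\mathcal A$ with $Au\in M+\mathcal AX$ has its image in $M$.*

*Proof.* Let $\delta(M)=\max_u\dim\big((\mathcal Au+M)/M\big)$. The maximum is attained for almost every $u$. Start from $M=0$. As long as some $X$ of dimension at most $d$ satisfies $\delta(M+\mathcal AX)<\delta(M)$, replace $M$ by $M+\mathcal AX$. There are at most $r$ steps, and each adds at most $dr$ dimensions. At the end, for every such $X$ and almost every $u$,
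$$\mathcal Au\cap(M+\mathcal AX)\subseteq M.\tag{9}$$

So the matrix $A$ in the statement satisfies $Au\in M$, and we may assume that $u$ attains $\delta(M)$. By constancy of rank, $A$ extends to a smooth family $A(u')\in\mathcal A$ with $A(u')u'\in M$ near $u$. Differentiating gives $Ax\in M+\mathcal Au$ for every $x$. Now (9), with $X=\mathbb Ru$ and with $x$ in place of $u$, gives $Ax\in M$ for almost every $x$, and hence for all $x$. ∎
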